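# Tilt-Then-Cap: The Exact Price of Forgetting from Left to Right

Claude

*Autonomous unpublished manuscript*

## Abstract

Temper-Then-Tilt unlearning is analyzed as a reweighting of whole sequences, but in language models it is run one token at a time. We ask whether its protection against sharp modes survives this change, and what such protection must cost a left-to-right decoder. It does not survive: a memorized string that sequence-level tempering makes exponentially unlikely keeps a probability bounded below, independently of its length, under token-level tempering. We then analyze **Tilt-Then-Cap**, a one-pass decoder that enforces any satisfiable system of caps on span probabilities up to a factor $e^s$. Its Retain Error is at most $C_1$ times that of the tilted model plus $C_2$ times that of the best model obeying the caps, whenever
$$(1-1/C_1)(1-1/C_2)\ge e^{-s}.$$
This holds for every retain distribution, vocabulary and length. We prove that the condition is also necessary for every decoder with sublinear lookahead. When the retain distribution obeys the caps, there is no bias, and the optimal inflation of the Retain Error is exactly $1/(1-e^{-s})$.

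## 1 Introduction

A language model that has memorized a document may later be required to stop producing it. Since retraining is expensive, one would like to leave the model frozen and correct its output distribution during decoding.

Block, Mohri, Mokhtari and Shakkottai [BMMS26] model the frozen network as a mixture $p=(1-\gamma)p_r+\gamma p_f$ of a retain and a forget distribution. They show that tilting $p$ by a retain-versus-forget classifier $\hat f$ recovers $p_r$ in KL divergence but can leave sharp modes of $p_f$ behind. Their remedy, T3-Unlearning, is the estimator proportional to $p^{1/T}\hat f$. It suppresses sharp modes at the cost of a bias that remains even with a perfect classifier.

Their theorems normalize this estimator once, over the whole sample space. Their language-model algorithm normalizes it at every token, as a decoder that cannot see the future must. This raises our question: *what does it cost to remove sharp modes from left to right?*

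**Contributions.** We first show that the two normalizations behave differently on memorized text. Along a memorized string the mixture becomes confident exponentially fast. A fixed temperature only rescales the exponent, so the chances of leaving the string remain summable (Theorem 3.1).

We therefore state the absence of sharp modes directly, as caps on the probability of every span after every context. A greedy decoder enforces the caps with $s$ nats of slack and satisfies the oracle inequality in the abstract (Theorem 3.2). Applied to the untempered tilt, it gives Forget Error exponentially small in the length and Retain Error linear in the classifier's excess risk, provided $p_r$ obeys exponential caps (Corollary 3.3).

We then prove that the whole curve of constants is optimal, even on a binary vocabulary and even for decoders that inspect every continuation $o(L)$ tokens ahead, where $L$ is the length (Theorem 3.4). With unlimited lookahead, $C_1=C_2=1$ is possible without slack (Proposition 3.5). The curve is thus exactly the price of decoding from left to right.

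### 1.1 Related Work

Token-level and sequence-level temperatures are known to differ [SSE23, ML26]. Schaeffer et al. [Sch+26] describe a lock-in regime of memorized generation, in which temperature rescales a decay exponent. Theorem 3.1 proves that the mixture model of [BMMS26] is in such a regime at every fixed temperature, even after tilting. Dine and Furon [DF26] give KL guarantees for logit corrections of a single prediction, including the T3 tilt.

Work on copyright constrains decoding by blocking $n$-grams [Ipp+23] or by bounding divergence from a safe model [VKB23]. Anchored Decoding [He+26] banks unused divergence budget across steps. Vijayavallabh [Vij26] studies pathwise and windowed versions, the latter certifying each window given the preceding text. These are the closest mechanisms to ours, and the underlying token bucket is classical [Cru91]. We do not claim the idea of metering. What is new, to our knowledge, is a length-free bound on its statistical cost, with optimal constants.

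Sima et al. [SPGS26] compare online and offline tempering under one cross-entropy budget, with conditionals that do not depend on the sampled tokens. They bound an additive entropy loss, with a logarithmic gap between the upper and lower bounds. Here the model is fully autoregressive, all spans may be constrained, and loss is measured against an unknown distribution.

Our proofs use the two-sided Skorokhod map [KLRS07], its connection with truncated variation [LM13], and a stopping rule of Azéma–Yor type [AY79]. Proposition 3.5 is a form of the known reverse information projection inequality [Li99].

**Notation.** The vocabulary $\mathcal V$ is finite, with $|\mathcal V|\ge2$. A *model* $g$ specifies a distribution $g(\cdot\mid x)$ on $\mathcal V$ for every context $x$ of length less than $L$. We write $g(w\mid x)$ for the probability that the string $w$ follows $x$, and $g(w)$ when $x$ is empty. The binary KL divergence is $\mathrm{kl}$, and $v_+=\max(v,0)$.

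## 2 Proposed Method: Tilt-Then-Cap

### 2.1 Probabilistic Formulation

Let $p=(1-\gamma)p_r+\gamma p_f$ on $\mathcal V^L$, with $\gamma\in(0,1)$. The Bayes classifier on prefixes is $f^*(x)=(1-\gamma)p_r(x)/p(x)$, and $\hat f(x)\in(0,1]$ estimates it. For $T\ge1$, the two estimators of [BMMS26] are
$$\hat p_{\rm seq}(z)\propto p(z)^{1/T}\hat f(z),\qquad \hat p_{\rm tok}(y\mid x)\propto p(y\mid x)^{1/T}\hat f(xy).$$
The *untempered tilt* is $\hat p_{\rm tok}$ with $T=1$.

A *cap system* assigns a number $c(w\mid x)\in[0,\infty]$ to every context $x$ and nonempty span $w$ with $|xw|\le L$. For a slack $s\ge0$, let
$$\mathcal C_s=\{g:\ g(w\mid x)\le e^s c(w\mid x)\text{ for all }x,w\}.$$
We assume only that $\mathcal C_0$ is nonempty. Here are three examples, with $b\ge0$ and $0<h\le\ln|\mathcal V|$.

- **Entropy caps** $c(w\mid x)=e^{b-h|w|}$ make every long span unlikely after every prompt.
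- **Corpus caps** equal $e^{b-h|w|}$ when $w$ is a substring of a forget document, and $\infty$ otherwise.
- **Anchor caps** $c(w\mid x)=e^{b+h|w|}\nu(w\mid x)$ compare every span with a safe model $\nu$.

### 2.2 Tilt-Then-Cap Procedure

The decoder takes a model $q$, usually the untempered tilt, and returns a model $\hat p$. It lowers the probability of a token only when keeping it would make the caps unsatisfiable.

**Viability.** A prefix $z_{1:t}$ with assigned token probabilities $u_1,\dots,u_t\in[0,1]$ is *viable* if some model $g$ has the following property. For every extension $z\in\mathcal V^L$, on setting $u_l=g(z_l\mid z_{1:l-1})$ for $l>t$,
$$u_{i+1}\cdots u_j\le e^s c(z_{i+1:j}\mid z_{1:i})\qquad(0\le i<j\le L).\tag{1}$$
We call $g$ a witness. Lowering $u_t$ preserves viability. The viable assignments form a closed set, because the set of models is compact.

**Capped Inference.** Suppose that $x$ is viable with the probabilities that $\hat p$ has assigned along it. Let $m(y\mid x)$ be the largest probability for $y$ that keeps $xy$ viable. Choose any distribution satisfying
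$$\min\{q(y\mid x),m(y\mid x)\}\le\hat p(y\mid x)\le m(y\mid x)\qquad(y\in\mathcal V).\tag{2}$$
A witness $g$ for $x$ shows that $m(y\mid x)\ge g(y\mid x)$. So the upper bounds in (2) sum to at least one, the lower bounds sum to at most one, and a choice exists. The empty prefix is viable, so by induction every prefix is. Hence $\hat p\in\mathcal C_s$ **for every input $q$**.

### 2.3 LLM Implementation

Set $c(\emptyset\mid x)=1$. Each example above satisfies $c(wy\mid x)\ge c(w\mid x)\nu(y\mid xw)$, with $\nu$ uniform in the first two. Thus $\nu$ is a witness whenever the spans already completed satisfy (1). For $|x|=t$ this gives
$$m(y\mid x)=\min\Big\{1,\ \min_{0\le i\le t}\frac{e^s\,c(x_{i+1:t}\,y\mid x_{1:i})}{\hat p(x_{i+1:t}\mid x_{1:i})}\Big\},$$
where terms with zero denominator are omitted.

For entropy caps the decoder stores a single number, a balance $B$ that starts at $b+s$. If $q$ has full support, one step is
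$$\hat p(y\mid x)=\min\{\mu\,q(y\mid x),\,e^{B-h}\},\qquad B\leftarrow\min\{b+s,\ B-h-\ln\hat p(y\mid x)\}.$$
Here $\mu\ge1$ normalizes, and the update uses the emitted token. No additional model evaluations are needed.

## 3 Theoretical Guarantees

### 3.1 Unlearning Metrics

We use the Retain and Forget Errors of [BMMS26]:
$$\mathcal E_r(g)=\mathrm{KL}(p_r\|g),\qquad \mathcal E_f(g)=\mathbb E_{Z\sim p_f}|p_r(Z)-g(Z)|.$$
The classifier is trained on prefixes, so we measure it by its excess cross-entropy risk summed over positions,
$$\Delta=\sum_{1\le|x|\le L}p(x)\,\mathrm{kl}\big(f^*(x),\hat f(x)\big).$$

### 3.2 Unlearning Guarantees: Token-Level Tempering

We begin with the sharpest forget distribution, a single string.

**Theorem 3.1.** *Suppose that $p_r(x)\le e^{b-h|x|}$ for all $x$, with $h>0$. Let $p_f$ be the point mass at $z^*$, and let $\hat f\ge\epsilon>0$. Then for every $T\ge1$ and $0\le k<L$,*
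$$\hat p_{\rm seq}(z^*_{k+1:L}\mid z^*_{1:k})\le\frac{e^{-(1-1/T)(hL-b)}}{\epsilon(1-\gamma)\,p_r(z^*_{1:k})},\qquad 
\hat p_{\rm tok}(z^*_{k+1:L}\mid z^*_{1:k})\ge\exp\big(-Ke^{-hk/T}\big),$$
*where $K=|\mathcal V|(e^b/\gamma)^{1/T}/\big(\epsilon(e^{h/T}-1)\big)$.*

Take $k=0$ and fix $T>1$ and $\epsilon$. As $L$ grows, the Forget Error of $\hat p_{\rm seq}$ decays exponentially, while that of $\hat p_{\rm tok}$ stays above $e^{-K}-e^{b-hL}$.

A short prompt makes the gap extreme. Let $p_r$ be uniform and $\hat f=\max(f^*,L^{-2})$, so that $\Delta\le-L\ln(1-L^{-2})\to0$. Given $O(\log L)$ tokens of $z^*$, token-level T3 recites all the rest with probability tending to one. The sequence-level estimator does so with probability $e^{-\Omega(L)}$.

### 3.3 Unlearning Guarantees: The Capped Estimator

The capped estimator obeys its caps by construction, so the issue is its Retain Error. It may intervene many times, and each intervention changes its later limits. These costs do not compound.

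**Theorem 3.2.** *Fix a cap system and $s>0$. Let $C_1,C_2>1$ satisfy*
$$(1-1/C_1)(1-1/C_2)\ge e^{-s}.\tag{3}$$
*For all models $q$ and $p_r$, the output $\hat p\in\mathcal C_s$ of Tilt-Then-Cap satisfies*
$$\mathcal E_r(\hat p)\le C_1\,\mathcal E_r(q)+C_2\min_{g\in\mathcal C_0}\mathcal E_r(g).\tag{4}$$
*If $p_r\in\mathcal C_0$, then $\mathcal E_r(\hat p)\le\mathcal E_r(q)/(1-e^{-s})$.*

The decoder does not depend on $(C_1,C_2)$, so it achieves all these pairs at once. Relaxing the caps by a factor of four gives $C_1=C_2=2$. When $p_r$ obeys the caps, three nats of slack increase the Retain Error by less than $5.3\%$, at any length.

**Corollary 3.3.** *Let $q$ be the untempered tilt and suppose that $p_r\in\mathcal C_0$. Use entropy caps, or corpus caps with $p_f$ supported on the forget documents. Then*
$$\mathcal E_r(\hat p)\le\frac{\Delta}{(1-\gamma)(1-e^{-s})},\qquad \mathcal E_f(\hat p)\le e^{b+s-hL}.$$

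Unlike the tempered bound of [BMMS26, Theorem 3.8], this Retain Error bound vanishes with the excess risk. It uses the additional assumption $p_r\in\mathcal C_0$, and (4) quantifies what is lost when that assumption fails. The protection also covers partial and approximate copies. Under entropy caps, for any prompt and any set $S$ of $k$-token strings, the continuation contains a member of $S$ with probability at most $L|S|e^{b+s-hk}$.

### 3.4 Optimality

A *decoder* is any map $\mathsf A$ from models to models. It has *lookahead $D$* if $\mathsf A(q)(\cdot\mid x)$ depends on $q$ only through the distributions $q(\cdot\mid x'w)$, where $x'$ is a prefix of $x$ and $|w|\le D$. Its computation is unrestricted. Tilt-Then-Cap needs no lookahead.

**Theorem 3.4.** *Fix entropy caps with $0<h<\ln|\mathcal V|$ and $b>\ln3$. Fix $s\ge0$ and $\gamma\in(0,1)$. For each $L$, let $\mathsf A_L$ be a decoder with outputs in $\mathcal C_s$ and lookahead $D=o(L)$.*

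*(i) If $C_1,C_2>1$ violate (3), then for all large $L$ there are $p_r,q$ for which $\hat p=\mathsf A_L(q)$ violates (4).*

*(ii) If $C_1>1$ and $1-1/C_1<e^{-s}$, then for all large $L$ there are $p_r\in\mathcal C_0$ and $q$ with $\mathcal E_r(\mathsf A_L(q))>C_1\mathcal E_r(q)$.*

*In both cases one can take $(1-\gamma)p_r\le q$ on $\mathcal V^L$.*

Thus neither conclusion of Theorem 3.2 can be improved, and without slack no finite constant is possible. The last assertion says that $q$ is itself a valid mixture $p$, and so equals its own tilt by a constant classifier. Giving the decoder $p$ and $\hat f$ separately therefore does not help. In particular, the theorem covers every adaptive choice of temperature that enforces the caps.

The obstruction comes only from not seeing the future.

**Proposition 3.5.** *For every cap system and every $q$, there is $\bar p\in\mathcal C_0$ such that $\mathcal E_r(\bar p)\le\mathcal E_r(q)+\min_{g\in\mathcal C_0}\mathcal E_r(g)$ for all $p_r$.*

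**Remark 3.6 (Scope).** Caps, like the Forget Error, concern sampling probabilities. They do not prevent extraction by greedy decoding, by reading logits, or by repeated token-by-token queries. The constants are optimal relative to $\mathcal E_r(q)$. We do not claim that the further conversion to $\Delta$ is sharp.

## 4 Conclusion

The exponential suppression of memorized strings by tempering is lost when tempering is done token by token. Capping restores it in one pass, and condition (3) describes exactly what a left-to-right decoder pays. Choosing caps from retain data and evaluating the decoder on trained models are left for future work.

## A Proofs

### A.1 Proof of Theorem 3.1

Every $z\in\mathcal V^L$ satisfies
$$p(z)^{1/T}\hat f(z)\ge\epsilon(1-\gamma)p_r(z)^{1/T}\ge\epsilon(1-\gamma)\,p_r(z)\,e^{(1-1/T)(hL-b)}.$$
Summing over extensions of $z^*_{1:k}$ and using $p(z^*)^{1/T}\hat f(z^*)\le1$ gives the first bound.

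For the second, let $x=z^*_{1:t-1}$. Then $p(xz^*_t)\ge\gamma$, while $p(xy)\le e^{b-ht}$ for $y\ne z_t^*$. The odds that $\hat p_{\rm tok}$ leaves $z^*$ at position $t$ are therefore at most $o_t=|\mathcal V|\epsilon^{-1}(e^{b-ht}/\gamma)^{1/T}$. The completion probability is at least
$$\prod_{t>k}(1+o_t)^{-1}\ge\exp\Big(-\sum_{t>k}o_t\Big)\ge\exp(-Ke^{-hk/T}).\qquad\square$$

### A.2 Supporting Lemmas

For $C_1,C_2>1$, define
$$\lambda=\frac1{C_1+C_2-1},\quad a=(C_1-1)\lambda,\quad a'=a+\lambda,\quad e^{-s^*}=\Big(1-\frac1{C_1}\Big)\Big(1-\frac1{C_2}\Big).$$
Direct substitution gives
$$0<a<a'<1,\qquad 1-a=C_2\lambda,\qquad a'=\frac{ae^{s^*}}{1-a+ae^{s^*}}.\tag{5}$$

Fix $g\in\mathcal C_0$. On prefixes where both $q$ and $g$ are positive, let $X_t=\ln\big(q(z_{1:t})/g(z_{1:t})\big)$. We reflect this process in $[0,s]$. Start from $Y_0=U_0=W_0=0$, put $v_t=Y_{t-1}+X_t-X_{t-1}$, and set
$$Y_t=\min\{s,(v_t)_+\},\qquad U_t=U_{t-1}+(v_t-s)_+,\qquad W_t=W_{t-1}+(-v_t)_+.$$
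Then $X_t=Y_t+U_t-W_t$. Since $W$ is nondecreasing,
$$X_t-X_i\le s+U_t-U_i\qquad(i<t).\tag{6}$$

The decoder does not know $g$, but its total loss is bounded by the overflow $U$.

**Lemma A.1 (Pathwise Loss).** *On these prefixes, $\hat p(z_{1:t})\ge q(z_{1:t})e^{-U_t}$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Write $u_l=\hat p(z_l\mid z_{1:l-1})$. If $u_t\ge q(z_t\mid z_{1:t-1})$, the claim follows from the case $t-1$. Otherwise (2) forces $u_t=m(z_t\mid z_{1:t-1})<1$. We claim that some $i<t$ then satisfies
$$u_{i+1}\cdots u_t\ge e^s g(z_{i+1:t}\mid z_{1:i}).\tag{7}$$

If not, the reverse strict inequalities all persist after $u_t$ is raised slightly. Then $g$ witnesses the viability of the raised assignment:

- For $j<t$, (1) holds because $z_{1:t-1}$ is viable.
- For $i<t\le j$, the product in (1) is at most $e^sg(z_{i+1:j}\mid z_{1:i})$, and $g\in\mathcal C_0$.
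- For $i\ge t$, (1) holds because $g\in\mathcal C_0$.

This contradicts the maximality of $m$, so (7) holds for some $i$. Combining (7), the induction hypothesis at $i$, and (6),
$$\hat p(z_{1:t})\ge q(z_{1:t})\,e^{-U_i+s-(X_t-X_i)}\ge q(z_{1:t})e^{-U_t}.\qquad\square$$

**Lemma A.2 (Overflow Bound).** *If $s=s^*$, then $\sum_{z:\,q(z)g(z)>0}g(z)\,e^{aX_L+\lambda U_L}\le1$.*

*Proof.* Define
$$\varphi(r)=\begin{cases}r^a,&0<r\le1,\\ 1-a+ar,&1\le r\le e^s,\\ (1-a+ae^s)(re^{-s})^{a'},&r\ge e^s.\end{cases}$$
Both power functions are concave. The first is tangent to the line $1-a+ar$ at $r=1$. By (5), the second is tangent to it at $r=e^s$. Hence $\varphi(r)\le1-a+ar$ everywhere.

Let $M_t=e^{a'U_t-aW_t}(1-a+ae^{Y_t})$, and set $M_t=0$ once $q(z_{1:t})=0$. While $q(z_{1:t})>0$,
$$M_t=e^{a'U_{t-1}-aW_{t-1}}\varphi(e^{v_t})\le e^{a'U_{t-1}-aW_{t-1}}\Big(1-a+ae^{Y_{t-1}}\frac{q(z_t\mid z_{1:t-1})}{g(z_t\mid z_{1:t-1})}\Big).$$
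The upper bound also holds at the step where $q$ first vanishes. The ratio has conditional mean at most one under $g$, so $M$ is a $g$-supermartingale with $M_0=1$. Finally, $1-a+ae^{Y_L}\ge e^{aY_L}$ gives $M_L\ge e^{aX_L+\lambda U_L}$ when $q(z)>0$. $\square$

### A.3 Proof of Theorem 3.2

By lowering $C_1$ we may assume equality in (3), so $s=s^*$. Fix $g\in\mathcal C_0$. We may assume that $\mathcal E_r(q)$ and $\mathcal E_r(g)$ are finite, so $q$ and $g$ are positive on the support of $p_r$. Lemma A.2 and Jensen's inequality give
$$\mathbb E_{p_r}\big[\ln(g/p_r)+aX_L+\lambda U_L\big]\le0.$$
Since $\mathbb E_{p_r}X_L=\mathcal E_r(g)-\mathcal E_r(q)$, dividing by $\lambda$ yields
$$\mathbb E_{p_r}U_L\le(C_1-1)\mathcal E_r(q)+C_2\mathcal E_r(g).$$
Lemma A.1 gives $\mathcal E_r(\hat p)\le\mathcal E_r(q)+\mathbb E_{p_r}U_L$, which proves (4). If $p_r\in\mathcal C_0$, take $g=p_r$ and let $C_2\to\infty$ along the boundary of (3). $\square$

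### A.4 Proof of Corollary 3.3

We apply the argument of [BMMS26, Theorem 3.3] at each context $x$ with $p_r(x)>0$. The quantity $\sum_yp(y\mid x)\,\mathrm{kl}(f^*(xy),\hat f(xy))$ is the KL divergence between two joint laws of the next token and the label. Under the first, the retain label has probability $f^*(x)$. Given that label, the two token laws are $p_r(\cdot\mid x)$ and $q(\cdot\mid x)$. By the chain rule, the quantity is at least
$$f^*(x)\,\mathrm{KL}\big(p_r(\cdot\mid x)\,\|\,q(\cdot\mid x)\big).$$
Multiplying by $p(x)$ and summing over contexts gives $\Delta\ge(1-\gamma)\mathcal E_r(q)$. Theorem 3.2 now gives the first bound. For the second, both $p_r(z)$ and $\hat p(z)$ lie in $[0,e^{b+s-hL}]$ on the support of $p_f$. $\square$

### A.5 Proof of Theorem 3.4

We construct a model $g\in\mathcal C_0$ that repeatedly comes close to its cap. The input $q$ differs from $g$ by small errors, each of which the decoder can identify only after committing to the affected token. Their accumulated overflow must then be paid in full.

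**Step 1: Parameters.** Let $n_-=\lceil e^h\rceil-1$ and $n_+=\lfloor e^h\rfloor+1$, so that $1\le n_-<e^h<n_+\le|\mathcal V|$. Put $\alpha=h-\ln n_-$ and $\beta=\ln n_+-h$. Both are positive, and $\alpha+\beta\le\ln3$.

In case (i), take $a,a',\lambda,s^*$ from Section A.2. In case (ii), define $e^{-s^*}=1-1/C_1$. In both cases $s^*>s$. Fix $0<d<\min\{s^*-s,-\ln(1-\gamma)\}$, and define
$$\ell(v)=e^{-ad}(1-a+ae^{v+d})\ \text{ in case (i)},\qquad \ell(v)=e^{v+d}-1-d\ \text{ in case (ii)}.$$
Strict convexity of the exponential gives $\ell(0)>1$ in case (i) and $\ell(0)>0$ in case (ii). Choose $\kappa>0$ so small that
$$s+d+2\kappa\le s^*,\qquad d+\kappa\le-\ln(1-\gamma),\qquad \ln3+3\kappa\le b,$$
and also $\ell(0)>e^{a\kappa}$ in case (i), or $\ell(0)>\kappa$ in case (ii).

Finally, choose $\theta,\theta'\in(0,\kappa]$ such that
$$e^\theta+(n_+-1)e^{-\theta'}=n_+,\qquad\theta<\beta,\qquad\alpha/(\beta-\theta)\notin\mathbb Q.$$
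This is possible because $\theta'\to0$ as $\theta\to0$.

**Step 2: An extremal random walk.** Consider independent outcomes $\omega_k\in\{\text{hit},\text{miss}\}$. The hit probability is $1/n_+$ under a law $\pi_q$ and $e^\theta/n_+$ under a law $\pi_g$. For the rest of this proof, let
$$X_k=\ln\frac{\pi_q(\omega_{1:k})}{\pi_g(\omega_{1:k})},\qquad U_k=\Big(\max_{j\le k}X_j-s-\kappa\Big)_+,\qquad Y_k=X_k-U_k.$$
The increment $\xi_k$ of $X$ is $-\theta$ on a hit and $\theta'$ on a miss, and $\mathbb E_{\pi_g}e^{\xi_k}=1$.

Let $\sigma$ be the first $k$ with $Y_k\le-d$. For $k\le\sigma$ we have $-d-\kappa\le Y_k\le s+\kappa$. A sufficiently long run of hits forces a stop, so $\sigma$ has a geometric tail. For an integer $N$, put $\tau=\min(\sigma,N)$ and let $\Omega$ be the finite set of stopped sequences $\omega_{1:\tau}$. We regard $\pi_q$ and $\pi_g$ also as laws on $\Omega$.

*Claim.* For some $N$ there is a positive law $\pi$ on $\Omega$, with $\pi\le e^{d+\kappa}\pi_q$, such that
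$$\mathbb E_\pi U_\tau>(C_1-1)\,\mathrm{KL}(\pi\|\pi_q)+C_2\,\mathrm{KL}(\pi\|\pi_g).\tag{8}$$
In case (ii), $\pi=\pi_g$ and the last term is omitted.

To prove the claim, take expectations under $\pi_g$. We have
$$Y_k+(U_k-U_{k-1})=Y_{k-1}+\xi_k\le s+2\kappa\le s^*-d.\tag{9}$$
Also, $\ell(Y_{k-1}+\xi_k)$ has conditional mean $\ell(Y_{k-1})$, because $\ell(v)$ is affine in $e^v$.

*Case (i).* By (5), $(\ln\ell)'\le a'$ on $(-\infty,s^*-d]$. By (9),
$$\ell(Y_{k-1}+\xi_k)\le e^{a'(U_k-U_{k-1})}\ell(Y_k),$$
so $e^{a'U_k}\ell(Y_k)$ is a submartingale. It follows that $\mathbb E[e^{a'U_\sigma}\ell(Y_\sigma)]\ge\ell(0)$. Indeed, this is trivial if $\mathbb Ee^{a'U_\sigma}=\infty$, and otherwise follows from optional stopping and dominated convergence.

Since $\ell(Y_\sigma)\le e^{-ad}\le e^{a\kappa+aY_\sigma}$, we obtain $\mathbb Ee^{a'U_\sigma+aY_\sigma}>1$. By Fatou's lemma, for large $N$,
$$F:=\mathbb Ee^{a'U_\tau+aY_\tau}=\mathbb Ee^{aX_\tau+\lambda U_\tau}>1.$$
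Set $\pi=\pi_g\,e^{aX_\tau+\lambda U_\tau}/F$. Then
$$0<\ln F=\lambda\,\mathbb E_\pi U_\tau-a\,\mathrm{KL}(\pi\|\pi_q)-(1-a)\,\mathrm{KL}(\pi\|\pi_g),$$
which is (8). Moreover, $\pi/\pi_q=e^{-(1-a)Y_\tau-(1-a')U_\tau}/F\le e^{d+\kappa}$.

*Case (ii).* Here $(C_1-1)\ell'\le C_1$ on $(-\infty,s^*-d]$. By (9), $C_1U_k+(C_1-1)\ell(Y_k)$ is a submartingale, and its increments are bounded. Since $\ell(Y_\sigma)\le-d\le Y_\sigma+\kappa$, optional stopping gives
$$\mathbb E[U_\sigma+(C_1-1)X_\sigma]\ge(C_1-1)(\ell(0)-\kappa)>0.$$
By dominated convergence, the left side stays positive with $\tau$ in place of $\sigma$ for large $N$. This is (8) for $\pi=\pi_g$. Finally, $\pi_g/\pi_q=e^{-Y_\tau-U_\tau}\le e^{d+\kappa}$. The claim is proved, and nothing chosen so far depends on $L$.

**Step 3: The instance.** Identify $\mathcal V$ with $\{1,\dots,|\mathcal V|\}$ and write $[n]=\{1,\dots,n\}$. Let $\rho_j$ be the distribution on $[n_+]$ with mass $e^\theta/n_+$ at $j$ and $e^{-\theta'}/n_+$ at every other token. Give each context $x$ an independent uniform label $J_x\in[n_+]$.

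Given the labels, we define $q,g,p_r$ together along each path, tracking the balance $B_t=b-ht-\ln g(z_{1:t})$. In a *steering step with reading $R$*, all three models use the uniform distribution on $[n_-]$ if $R\ge\alpha$, and $\rho_1$ otherwise. The balance changes by $-\alpha$ in the first case, and by $\beta-\theta$ or $\beta+\theta'$ in the second. The schedule is as follows.

1. Steer with reading $B_t$ until $B_t\le\kappa$. Call this time *checkpoint $k$*, where $k$ is the number of outcomes recorded so far.
2. If the outcomes form an element of $\Omega$, steer with reading $B_t$ from then on. Otherwise take a *hidden step* at the current context $x$. Here $q$ is uniform on $[n_+]$ and $g$ uses $\rho_{J_x}$. The model $p_r$ gives $J_x$ the mass $\pi(\text{hit}\mid\omega_{1:k})$ and splits the rest evenly over $[n_+]\setminus\{J_x\}$. Record a hit if the token is $J_x$, and a miss otherwise.
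3. Steer for $D$ steps as though the outcome had been a hit. That is, use the reading $B_t$ after a hit and $B_t-\theta-\theta'$ after a miss. Return to item 1.

The three models have the same support. At contexts outside it, let all three be uniform on $\mathcal V$. We regard the schedule as running indefinitely, and the models as its first $L$ steps. We need three properties.

*(a) The model $g$ lies in $\mathcal C_0$.* Steering with reading $B_t$ keeps the balance in $[0,b]$. In item 3 the reading starts and stays in $[0,\ln3+\kappa]$, and the balance exceeds it by between $0$ and $2\kappa$. So $B_t\in[0,b]$ throughout, and on the support
$$g(z_{i+1:j}\mid z_{1:i})=e^{B_i-B_j-h(j-i)}\le e^{b-h(j-i)}.$$
Spans that leave the support have probability zero. Spans that start outside it have probability $|\mathcal V|^{-(j-i)}$.

*(b) The expected time of the last checkpoint is $o(L)$, given any sequence of outcomes.* Suppose that every draw from $\rho_1$ in item 1 returns token 1. The balance then enters $[0,\alpha+\beta-\theta)$ and rotates by $-\alpha$ modulo $\alpha+\beta-\theta$. This rotation is irrational, so the balance reaches $[0,\kappa]$ within some $N_0$ steps, uniformly over starting points in $[0,b]$. Such a run has probability at least $n_+^{-N_0}$. The expected time of the last checkpoint is therefore at most $(N+1)(N_0n_+^{N_0}+1+D)=o(L)$.

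*(c) For every choice of labels,*
$$\mathcal E_r(q)\le\mathrm{KL}(\pi\|\pi_q),\qquad\mathcal E_r(g)\le\mathrm{KL}(\pi\|\pi_g),\qquad(1-\gamma)p_r\le q.\tag{10}$$
The models differ only at hidden steps. So their likelihood ratios equal those of $\pi,\pi_q,\pi_g$ on the outcomes recorded by time $L$. Under $p_r$ the full outcome sequence has law $\pi$, and the chain rule gives the first two bounds. The third follows from $\pi\le e^{d+\kappa}\pi_q$. In case (ii) we also have $p_r=g$.

**Step 4: What the decoder sees.** For $\omega\in\Omega$, define $q_\omega$ by the schedule for $q$, except that the $k$th outcome is declared to be $\omega_k$ whichever token is drawn. At that step the balance moves by $\beta-\theta$ for a hit and by $\beta+\theta'$ for a miss. The model $q_\omega$ does not depend on the labels.

Draw the labels, then draw $Z\sim p_r$, and let $\omega$ be the outcome sequence. At a hidden step the label $J_x$ is independent of the past. By symmetry, the token is uniform on $[n_+]$ and independent of whether it is a hit. Hence $\omega\sim\pi$, and conditionally on $\omega$ we have $Z\sim q_\omega$.

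By item 3, an outcome at position $t$ has no effect on $q$ at contexts of length less than $t+D$. Let $x'$ be a prefix of $Z$ and let $|w|\le D$. Then $q(\cdot\mid x'w)$ is determined by the string $x'w$ and the outcomes inside $x'$, so it equals $q_\omega(\cdot\mid x'w)$. Thus $q(Z)=q_\omega(Z)$ and $\mathsf A_L(q)(Z)=\mathsf A_L(q_\omega)(Z)$. Averaging over the labels,
$$\mathbb E_J\big[\mathcal E_r(\mathsf A_L(q))-\mathcal E_r(q)\big]=\mathbb E_{\omega\sim\pi}\,\mathrm{KL}\big(q_\omega\,\|\,\mathsf A_L(q_\omega)\big).\tag{11}$$

**Step 5: The decoder pays the overflow.** Fix $\omega$ with $U_\tau>0$, and choose $k\le\tau$ with $X_k=U_\tau+s+\kappa$. Under the schedule of $q_\omega$, a prefix $x$ of length $t\le L$ that ends at checkpoint $k$ satisfies
$$q_\omega(x)=e^{X_k+b-ht-B_t}\ge e^{U_\tau}e^{s+b-ht}\ge e^{U_\tau}\,\mathsf A_L(q_\omega)(x).$$
The last inequality holds because the output lies in $\mathcal C_s$.

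Let $E$ be the event that checkpoint $k$ occurs by time $L$. No such prefix extends another, so summing gives $\mathsf A_L(q_\omega)(E)\le e^{-U_\tau}$. By (b) and Markov's inequality, $q_\omega(E)\to1$. Writing $H_2$ for binary entropy, data processing gives
$$\mathrm{KL}\big(q_\omega\,\|\,\mathsf A_L(q_\omega)\big)\ge q_\omega(E)\,U_\tau-H_2\big(q_\omega(E)\big)=U_\tau-o(1).$$
The same lower bound is trivial when $U_\tau=0$.

Since $\Omega$ is finite, (11) is at least $\mathbb E_\pi U_\tau-o(1)$. By (8) and (10), for all large $L$ some choice of labels satisfies
$$\mathcal E_r(\mathsf A_L(q))>C_1\mathcal E_r(q)+C_2\mathcal E_r(g),$$
with the last term absent in case (ii). Since $g\in\mathcal C_0$, both parts follow. $\square$

### A.6 Proof of Proposition 3.5

The sequence laws of models in $\mathcal C_0$ are exactly the laws satisfying $g(xw)\le c(w\mid x)g(x)$ for all finite caps. To recover a model from such a law, use a fixed member of $\mathcal C_0$ at contexts of probability zero. These laws therefore form a compact convex set.

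For $r\in(0,1)$, let $\bar p_{(r)}$ maximize $\sum_z q(z)^rg(z)^{1-r}$ over this set. The maximum is at most one by Hölder's inequality. For any $g\in\mathcal C_0$, the directional derivative at $\bar p_{(r)}$ toward $g$ is nonpositive. This forces $\bar p_{(r)}>0$ wherever $qg>0$, and gives
$$\sum_{z:\,q(z)g(z)>0}g(z)\big(q(z)/\bar p_{(r)}(z)\big)^r\le1.$$
Jensen's inequality under $p_r$ yields $\mathcal E_r(\bar p_{(r)})\le\mathcal E_r(q)+\mathcal E_r(g)/r$. Take a limit point $\bar p$ as $r\uparrow1$ and use lower semicontinuity of KL divergence. $\square$
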